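# On the Optimality of Noise Free Binary Detectors for Target Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single target is to be localized by uniformly scattered binary detectors that decide independently, with a detection probability that is any nonincreasing function of distance. This network is compared with the noise free network having the same mean number of target-induced detections. It is proven that the noise free network gives at least as much information about the target, and at least as high a probability of finding it within any search budget. This holds in every dimension, for every number of sensors, with or without censoring, and for every prior supported well inside the deployment region. For censored sensors deployed over the whole space, a lower bound on the minimax error is derived that is valid for all such noise laws. In that setting it is also proven that no estimator, under any such noise law, has a smaller worst case mean square error than the noise free center of mass estimator. This last result holds for every number of reports in one dimension, and in higher dimensions once the number of reports exceeds a constant that depends only on the dimension.

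| Symbol | Meaning |
|---|---|
| $\theta$, $l$ | Target location, dimension of the space |
| $\mathbb G$, $N$ | Deployment region, number of sensors |
| $\mathcal A(\cdot)$, $A$ | Volume, and $A=\mathcal A(\mathbb G)$ |
| $\mathcal B_r(z)$, $v(r)$ | Ball of radius $r$ around $z$, and its volume |
| $p$, $p_\infty$ | Detection profile, false alarm probability |
| $R$ | Radius of the equivalent noise free detector |
| $n$ | Number of target-induced reports |
| $\mathcal T$, $\mathcal T_n$ | Possible target region, and its noise free version |
| $\operatorname{Var}(\mathcal T)$ | Mean square distance of the points of $\mathcal T$ from its center of mass |
| $D_n$ | Mean square error of the noise free center of mass estimator |
| $U,U_1,U_2,\dots$ | Independent uniform points of the unit ball |

## I. Introduction

A sensor that only compares its received power with a threshold is cheap and needs little bandwidth, and networks of such sensors are widely studied for localization. When noise or fading is present, performance is usually assessed by a Cramér-Rao bound computed for one propagation and noise model [3], [4]. When both are absent, a sensor detects exactly when the target lies within a fixed radius, and the problem becomes geometric [1], [5].

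Shoari and Seyedi [1] treated the noise free problem with censoring, where only the detecting sensors report. They showed that the center of mass of the possible target region is the best estimator that commutes with shifts (see [2], [16] for this restriction). Their motivation is that the noise free error should bound the error under noise and fading from below, and so serve as a benchmark for all localizers. This is stated in [1] without proof.

The statement does not follow from data processing. Fading lets distant sensors detect, so noisy data cannot in general be simulated from noise free data. Noise is known to improve estimation from quantized measurements in other settings [6], [7], and unreliable long links can improve the connectivity of a random network [8]. Remark 2 below gives a decision about the target for which noise does help. In one dimension, location experiments can be compared by the method of Lehmann [9], which relies on the ordering of the line. We know of no earlier comparison that covers all noise laws in two or more dimensions.

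In this paper we establish the benchmark in two forms.

1. When performance is measured by the probability of a successful search, or by mutual information, the noise free network is exactly optimal for every prior, dimension and number of sensors (Theorem 1).
2. When performance is measured by worst case mean square error (MSE) in the censored scheme, we obtain a lower bound valid for all noise laws and all $n$ (Theorem 2). We prove exact optimality for $l=1$, and for $l\ge2$ when $n\ge n_0(l)$ (Theorem 3). The threshold does not depend on the noise law. For $l\geq 2$ and $n<n_0(l)$ we prove the MSE benchmark only up to a factor depending on $l$.

The first form rests on a concavity property of coverage by balls. For the volume of a union of balls this property is Kneser's lemma [10]. Our extension uses the star shape of higher order Dirichlet cells, which is familiar from multiple covering problems [11], [12]. Related entropic questions are studied in [13]. Replacing channels one at a time is a standard device from the comparison of channels [14]. The second form uses the Darboux equation for spherical means [15].

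Section II formulates the problem. Section III treats search probability and information, Section IV treats mean square error, and Section V concludes.

## II. Problem Formulation

A target is located at $\theta\in\mathbb R^l$, and $N$ sensors are placed independently and uniformly in a bounded region $\mathbb G$. Given all locations, the sensors decide independently. A sensor at $z$ detects with probability $p(|z-\theta|)$.

The *profile* $p$ is any nonincreasing function with values in $[0,1]$. This covers thresholded power under any monotone path loss, with fading and additive noise that are independent across sensors. The limit $p_\infty$ of $p$ at infinity is the false alarm probability. We assume that there is an $R\in(0,\infty)$ with

$$\int_{\mathbb R^l}\big(p(|z|)-p_\infty\big)\,dz=v(R).\tag{1}$$

The *equivalent noise free network* has profile $\mathbf 1_{[0,R]}$. Apart from edge effects, (1) says that the target triggers the same mean number of sensors in both networks.

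In the *uncensored* scheme the fusion center receives all locations and decisions. In the *censored* scheme it receives only the locations of the detecting sensors. For the censored scheme in a bounded region we assume $p_\infty+v(R)/A\le1$, which holds in a large region whenever $p_\infty<1$.

Since $p$ is monotone, we may give each sensor an independent radius $r\in[0,\infty]$ with $P(r\ge x)=p(x)$ for almost all $x$, and let it detect when $|z-\theta|\le r$. A detection with $r=\infty$ is a false alarm, and the others are *target-induced*. Put $V=v(r)$ if $r<\infty$, and $V=0$ otherwise. Then (1) reads

$$E[V]=v(R).\tag{2}$$

All our bounds remain valid when the fusion center is told the radii of the sensors that report. They therefore also cover thresholds that are deliberately and independently randomized.

## III. Search Probability and Information

### A. Coverage by Balls

**Lemma 1.** *Let $\mu$ be a measure on $\mathbb R^l$ with bounded support and finite mass $m$. Let $\psi$ be continuous and concave on $[0,m]$, with $\psi(0)=\psi(m)=0$. Then the function $\Gamma$ defined by*

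$$\Gamma\big(v(r)\big)=\int_{\mathbb R^l}\psi\big(\mu(\mathcal B_r(z))\big)\,dz$$

*is concave on $[0,\infty)$. In particular, $E[\Gamma(V)]\le\Gamma(v(R))$.*

*Proof.* First let $\mu$ have masses $\mu_1,\dots,\mu_k$ at $\theta_1,\dots,\theta_k$. For each $z$, order these points by their distance from $z$, breaking ties by index. Let $m_j(z)$ be the total mass of the points that precede $\theta_j$, and put

$$\Delta_j(z)=\psi\big(m_j(z)+\mu_j\big)-\psi\big(m_j(z)\big).$$

The points in $\mathcal B_r(z)$ form an initial segment of this order. Telescoping and integrating over $z$ gives

$$\Gamma(v(r))=\sum_j\int_{\mathcal B_r(\theta_j)}\Delta_j(z)\,dz .$$

Let $z=\theta_j+x\omega$ move outward along a ray, where $|\omega|=1$. By the triangle inequality, $|z-\theta_i|-x$ is nonincreasing in $x$. A point that precedes $\theta_j$ therefore continues to precede it, and $m_j$ is nondecreasing along the ray. Since $\psi$ is concave, $\Delta_j$ is nonincreasing along the ray.

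Hence the average $\bar\Delta_j(x)$ of $\Delta_j$ over the sphere of radius $x$ around $\theta_j$ is nonincreasing in $x$. In polar coordinates,

$$\Gamma(v(r))=\sum_j\int_0^r\bar\Delta_j(x)\,dv(x),$$

which is concave in $v(r)$.

A general $\mu$ is a weak limit of finitely supported measures with the same mass and uniformly bounded supports. For fixed $r$, the boundary of $\mathcal B_r(z)$ is $\mu$-null for almost every $z$. The corresponding functions $\Gamma$ thus converge pointwise, by dominated convergence, and the limit is concave. The last claim follows from (2) and Jensen's inequality. ∎

### B. Optimality of the Noise Free Network

Let the prior of $\theta$ have a density with respect to a $\sigma$-finite measure $\lambda$. A *search plan with budget $b$* is a function $0\le g\le1$, chosen after seeing the data, with $\int g\,d\lambda\le b$. Its success probability is $E[g(\theta)]$.

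For Lebesgue measure, this amounts to searching a region of volume $b$. For counting measure on finitely many candidate sites and $b=1$, it is the probability of naming the correct site.

**Theorem 1.** *Assume that $\mathcal B_R(\theta)\subset\mathbb G$ for every $\theta$ in the support of the prior. Fix either scheme and any $l$ and $N$. Then the equivalent noise free network has*

*(a) an optimal success probability at least as large as that of the network with profile $p$, for every budget $b$;*

*(b) a mutual information with $\theta$ at least as large as that of the network with profile $p$.*

*Proof.* We replace the sensors by noise free ones, one at a time, and show that no step decreases either quantity. Condition on the outputs of the other $N-1$ sensors, and let $f$ be the resulting posterior density. The output of the remaining sensor is independent of the others given $\theta$. It therefore suffices to compare single sensors under the prior $f$. For (b) this reduction is the chain rule.

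We first replace the noisy sensor by a more informative one. In the uncensored scheme we reveal $r$. In the censored scheme we use a channel that outputs a pair $(z,r)\in\mathbb R^l\times[0,\infty)$ according to the measure

$$A^{-1}\,\mathbf 1_{|z-\theta|\le r}\,dz\,P(dr).$$

It outputs a null symbol with the remaining probability $1-v(R)/A$, which does not depend on $\theta$.

The actual censored sensor can be simulated from this channel. On output $(z,r)$, report $z$ if $z\in\mathbb G$. On the null symbol, report a uniform point of $\mathbb G$ with the conditional probability that makes the total probability of this event $p_\infty$. In all other cases stay silent. For the noise free sensor these modifications change nothing, because $\mathcal B_R(\theta)\subset\mathbb G$.

(a) For a nonnegative integrable $f$, filling the highest level sets first gives

$$\Phi(f):=\sup_g\int gf\,d\lambda=\int_0^\infty\min\big(b,\lambda\{f>y\}\big)\,dy .$$

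Let $\mu_y$ be the restriction of $\lambda$ to $\{f>y\}$, with mass $m_y\le 1/y$. Levels with $m_y=0$ contribute nothing. For the others put

$$\psi_y(u)=\min(b,u)-\frac{u}{m_y}\min(b,m_y).$$

The optimal success probability is the integral, over all outputs, of $\Phi$ applied to $f$ times the likelihood. Since $\int\mu_y(\mathcal B_r(z))\,dz=m_y v(r)$, in the censored scheme it equals

$$\Phi(f)+\frac1A\int_0^\infty E\Big[\mathbf 1_{r<\infty}\int_{\mathbb R^l}\psi_y\big(\mu_y(\mathcal B_r(z))\big)\,dz\Big]dy .\tag{3}$$

By Lemma 1, this is at most its value for $r\equiv R$.

In the uncensored scheme, (3) holds with $\psi_y(u)+\psi_y(m_y-u)$ in place of $\psi_y(u)$, and with $z$ restricted to $\mathbb G$. The integrand is nonnegative, so extending the integral to $\mathbb R^l$ can only increase it. For $r=R$ the extension changes nothing. Lemma 1 applies again.

(b) Let $\mu=f\lambda$. The mutual information between $\theta$ and the modified sensor is

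$$\frac1A\,E\Big[\mathbf 1_{r<\infty}\int\psi\big(\mu(\mathcal B_r(z))\big)\,dz\Big].$$

In the censored scheme $\psi(u)=-u\log u$ and the integral is over $\mathbb R^l$. In the uncensored scheme $\psi$ is the binary entropy function and the integral is over $\mathbb G$. The same argument completes the proof. ∎

**Remark 1.** The proofs use only the triangle inequality and the homogeneity of distance. Theorem 1 therefore also holds for anisotropic propagation, with the balls replaced by the dilates of any convex body having the origin in its interior.

**Remark 2.** Theorem 1 does not extend to every decision problem. Take $l=1$, one censored sensor, $\mathbb G=[-2,5]$ and $\theta$ uniform on $\{0,1,2,3\}$. The best probability of guessing the parity of $\theta$ is $\frac12+\frac1{28}$ for the noise free sensor with $R=1$. For the profile $\frac23\mathbf 1_{[0,3/2]}$, which has the same $R$, it is $\frac12+\frac1{21}$.

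## IV. On the Mean Square Error

In this section the scheme is censored and, to remove edge effects, the sensors form a Poisson process of density $\rho$ on $\mathbb R^l$. The number $n$ of target-induced reports is Poisson with mean $\rho v(R)$ in both networks. The false alarms are independent of these reports and carry no information about $\theta$. We condition on the value of $n\ge1$ and choose units so that $R=1$.

Given $n$, the reports are independent, and their radii have the law $v(r)P(dr)/v(1)$ on $(0,\infty)$. Writing $S_i$ for the inverse radius of the $i$th report, we have

$$z_i=\theta+U_i/S_i,\qquad E[S_i^{\,l}]=P(0<r<\infty)\le1 .\tag{4}$$

The possible target region is $\mathcal T=\bigcap_{i}\mathcal B_{1/S_i}(z_i)$. In the noise free case all $S_i=1$, and we write $\mathcal T_n$.

The likelihood of $\theta$ is constant on $\mathcal T$ and zero elsewhere. So, given the radii and the differences $z_i-z_j$, the position of the target relative to the reports is uniform on $\mathcal T$ [1], [16]. In particular, the noise free center of mass estimator has MSE

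$$D_n=E[\operatorname{Var}(\mathcal T_n)]\quad\text{at every }\theta .$$

### A. Any Number of Reports

**Lemma 2.** *Let $\Lambda\ge0$ be a nondecreasing loss function. Every estimator $\hat\theta$ satisfies*

$$\sup_\theta E_\theta\big[\Lambda(|\hat\theta-\theta|)\mid n\big]\ \ge\ E\Big[\inf_y\frac1{\mathcal A(\mathcal T)}\int_{\mathcal T}\Lambda(|x-y|)\,dx\Big].$$

*For squared error the right side is $E[\operatorname{Var}(\mathcal T)]$.*

*Proof.* Reveal the radii and let $\theta$ be uniform on $\mathcal B_L(0)$. On the event $\mathcal T\subset\mathcal B_L(0)$ the posterior is uniform on $\mathcal T$. The set $\mathcal T-\theta$ is bounded and independent of $\theta$. Given this set, the probability of the event tends to one as $L\to\infty$. The supremum dominates each Bayes risk, so Fatou's lemma gives the claim. ∎

**Theorem 2.** *Let $\varrho_n$ be the radius of the ball with the same volume as the noise free region $\mathcal T_n$. For every profile, every $n\ge1$, every estimator and every nondecreasing $\Lambda\geq0$,*

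$$\sup_\theta E_\theta\big[\Lambda(|\hat\theta-\theta|)\mid n\big]\ \ge\ E\big[\Lambda(\varrho_n|U|)\big],$$

*where $U$ is independent of $\varrho_n$. For $l=1$ the noise free center of mass estimator attains this bound.*

*Proof.* Define $\varrho$ by $v(\varrho)=\mathcal A(\mathcal T)$. A ball of radius $x$ covers at most the fraction

$$\min\big(1,v(x)/\mathcal A(\mathcal T)\big)=P\big(\varrho|U|\le x\mid\mathcal T\big)$$

of $\mathcal T$. The bound of Lemma 2 is therefore at least $E[\Lambda(\varrho|U|)]$. It remains to show that $\varrho|U|$ is stochastically at least as large as $\varrho_n|U|$, that is,

$$E\big[\min(1,b/\mathcal A(\mathcal T))\big]\le E\big[\min(1,b/\mathcal A(\mathcal T_n))\big]\quad\text{for all }b>0 .\tag{5}$$

For $n=1$ the left side is $E[\min(V,b)]/v(1)$, and (5) follows from (2).

For $n\ge2$ we replace the reports by noise free ones, one at a time. Condition on the region $\mathcal T'$ of the other reports, up to translation. Let $\mu$ be Lebesgue measure on $\mathcal T'$, with mass $m$. The target is uniform on $\mathcal T'$, so the conditional expectation on the left of (5) is

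$$\min(1,b/m)+\frac{E[\Gamma(V)]}{m\,v(1)} .$$

Here $\Gamma$ is the function of Lemma 1 for $\psi(u)=\min(b,u)-u\min(b,m)/m$. By that lemma, the replacement cannot decrease this quantity. This proves (5).

For $l=1$ the region $\mathcal T_n$ is an interval. The absolute error of its midpoint is distributed as $\varrho_n|U|$, so equality holds. ∎

**Remark 3.** In the plane, the bound for squared error is $E[\mathcal A(\mathcal T_n)]/2\pi$. Two unit discs whose centers are $x$ apart share at least the fraction $1-2x/\pi$ of their area. Hence $E[\mathcal A(\mathcal T_n)]\ge2\pi\int_0^{\pi/2}x(1-2x/\pi)^n\,dx$. Restoring $R$, we obtain for every profile and every estimator

$$\sup_\theta E_\theta\big[|\hat\theta-\theta|^2\mid n\big]\ \ge\ \frac{\pi^2R^2}{4(n+1)(n+2)} .$$

### B. The Effect of One Radius

For $l\ge2$ the MSE depends on the shape of $\mathcal T$ as well as on its volume, so Lemma 1 is not enough for an exact comparison. The next lemma takes its place.

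**Lemma 3.** *Let $\theta$ have a density $f$ whose support has diameter at most $\delta$. Let $e(s)$ be the minimum MSE for estimating $\theta$ from $\theta+U/s$, with $U$ independent of $\theta$. Then, in the sense of distributions on $s>0$,*

$$e''(s)\ \ge\ -12\,l(l-1)\min(\delta,1/s)^4 .$$

*Proof.* A slight mollification of $f$ changes $\delta$, and changes $e$ uniformly, by arbitrarily little. So we may take $f$ smooth. By dilation it suffices to evaluate $e''$ at $s=1$. We first compute as if no denominator vanished, and justify this in Step 4.

Restrict $f$ to $\mathcal B_r(z)$. Let $u$ be its mass, $w$ its first moment, $c=w/u$ its mean and $\Sigma$ its covariance matrix, and put $\xi=c-z$. For a point $\theta$ of the boundary sphere, let $\nu$ be the outer unit normal and put $\eta=\theta-c$. Let $d\sigma$ be $f$ times surface measure on that sphere. With $\partial_a=\partial/\partial z_a$,

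$$\partial_au=\int\nu_a\,d\sigma,\qquad u\,\partial_ac=\int\eta\,\nu_a\,d\sigma,\qquad\partial_a(u\Sigma)=\int\eta\eta^T\nu_a\,d\sigma .\tag{6}$$

The derivatives in $r$ are given by the same formulas with $1$ in place of $\nu_a$.

Primes on vectors refer to a second boundary point. At $r=1$ define

$$\langle F\rangle_1=\frac1{v(1)}\int\!dz\int F\,d\sigma,\qquad\langle F\rangle_2=\frac1{v(1)}\int\frac{dz}u\iint F\,d\sigma\,d\sigma',$$

and put $t=\nu\cdot\nu'$ and $h=\frac12(\eta\cdot\nu+\eta'\cdot\nu')$. Then

$$\langle1\rangle_1=l,\quad\eta=\nu-\xi,\quad|\eta'-\eta|^2=2(1-t),\quad\nu\cdot\eta'=\nu\cdot\eta-(1-t).\tag{7}$$

Inside $\langle\cdot\rangle_2$ we may symmetrize in the two boundary points.

*Step 1: the second derivative.* We have

$$\Psi(r):=v(r)\,e(1/r)=\int u\operatorname{tr}\Sigma\,dz=v(r)E|\theta|^2-\int\frac{|w|^2}u\,dz .$$

Let $\mathcal L=\partial_r^2-\frac{l-1}r\partial_r$. Then $\mathcal Lv=0$, and the divergence theorem gives the Darboux equations $\mathcal Lu=\Delta_zu$ and $\mathcal Lw=\Delta_zw$. The Hessian form of $|w|^2/u$ is $2|dw-c\,du|^2/u=2u|dc|^2$. The chain rule and one integration by parts in $z$ give

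$$\mathcal L\Psi=2\int u\Big(\sum_a|\partial_ac|^2-|\partial_rc|^2\Big)dz .$$

At $r=s=1$, by (6), this becomes

$$e''-(l-1)e'=-2\big\langle(\eta\cdot\eta')(1-t)\big\rangle_2 .\tag{8}$$

*Step 2: the first derivative.* By (6), $\Psi'(1)=v(1)\langle|\eta|^2\rangle_1$. The vector field $z\mapsto\int_{\mathcal B_1(z)}|\theta-c|^2(\theta-z)f(\theta)\,d\theta$ has divergence

$$\int\big(|\eta|^2-2\nu^T\Sigma\eta\big)\,d\sigma-l\,u\operatorname{tr}\Sigma ,$$

whose integral over $z$ is zero. Therefore

$$-e'=\langle|\eta|^2\rangle_1-l\,e=2\langle\nu^T\Sigma\eta\rangle_1 .\tag{9}$$

*Step 3: two divergence identities.* Let $M$ be a matrix field with $\partial_aM=\int\dot M\nu_a\,d\sigma$, and write $\bar M=M/u$. Consider the vector field

$$X_a=\sum_{b,k}\big(\xi_aM_{bk}-\xi_bM_{ak}\big)\,\partial_bc_k .$$

The coefficient is antisymmetric in $a$ and $b$, so the second derivatives of $c$ cancel in $\operatorname{div}X$. Using (6) and $\partial_a\xi_b=\partial_ac_b-\mathbf 1_{a=b}$, the identity $\int\operatorname{div}X\,dz=0$ becomes

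$$\begin{aligned}\big\langle(\eta\cdot\nu)\,\nu'^T\bar M\eta'-(\eta\cdot\nu')\,\nu^T\bar M\eta'+(\xi\cdot\nu)\,\nu'^T\dot M\eta'-(\xi\cdot\nu')\,\nu^T\dot M\eta'\big\rangle_2\\=(l-1)\langle\nu^T\bar M\eta\rangle_1 .\end{aligned}$$

First take $M=uI$, so that $\bar M=\dot M=I$. The integrand on the left is $\nu'\cdot\eta'-t\,\nu\cdot\eta'$. Symmetrizing with (7) gives

$$\big\langle(1-t)(t+h)\big\rangle_2=(l-1)\langle\nu\cdot\eta\rangle_1 .\tag{10}$$

Next take $M=u\Sigma$, so that $\dot M=\eta\eta^T$. The first two terms symmetrize to

$$q=\tfrac12\big(\eta^T\Omega\Sigma\eta'-\eta'^T\Omega\Sigma\eta\big),\qquad\Omega=\nu\nu'^T-\nu'\nu^T .$$

By (7), the last two terms equal

$$(\eta\cdot\eta')\big[\eta'\cdot\nu'-\eta\cdot\nu-(1-t)(1-\eta\cdot\nu)\big],$$

which symmetrizes to $-(\eta\cdot\eta')(1-t)(1-h)$. Together with (9), this gives

$$(l-1)e'=-2\big\langle q-(\eta\cdot\eta')(1-t)(1-h)\big\rangle_2 .$$

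Adding (8), we obtain

$$e''=-2\big\langle q+(\eta\cdot\eta')(1-t)h\big\rangle_2 .\tag{11}$$

*Step 4: justification.* To the restriction of $f$ to each ball, add a point mass $\varepsilon>0$ at the origin, regardless of $z$ and $r$. All quantities are then smooth. Equations (6) and (7) and the Darboux equations still hold. The function $c$ and the vector fields used above have compact support in $z$. Hence (8)–(11) hold for the correspondingly modified $e$.

The unmodified $u$ is smooth and nonnegative. By Taylor's formula, $(\int d\sigma)^2=(\partial_ru)^2\le Cu$, uniformly in $z$ and locally uniformly in $r$. All integrands over $z$ therefore stay bounded as $\varepsilon\to0$, and they vanish where $u=0$. Dominated convergence gives (8)–(11) for $e$ itself, with the integrals taken over $\{u>0\}$ and the derivatives understood as distributions.

*Step 5: estimates.* Where $u>0$, the mean $c$ lies in the ball and in the convex hull of the support of $f$. Thus, on the support of $\sigma$,

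$$|\xi|\le1,\qquad0\le\eta\cdot\nu\le|\eta|\le\min(\delta,2),\qquad\|\Sigma\|\le\delta^2 .$$

Suppose $\delta\le1$. Then $t\ge\frac12$, so (10) gives $\langle1-t\rangle_2\le2l(l-1)\delta$. Since $\|\Omega\|\le|\eta'-\eta|$,

$$|q|\le\|\Omega\|\,\|\Sigma\|\,|\eta|\,|\eta'-\eta|\le2\delta^3(1-t).$$

Now (11) gives $|e''|\le6\delta^3\langle1-t\rangle_2\le12l(l-1)\delta^4$.

For arbitrary $\delta$ we have

$$\eta\cdot\eta'=t+2h-2+|\xi|^2\le2(t+h).$$

By (10), the right side of (8) is therefore at least $-8l(l-1)$. By (9), $e'\ge-4l$. Hence $e''\ge-12l(l-1)$. The two estimates prove the lemma. ∎

### C. Large Number of Reports

Below, $c_l$ and $C_l$ denote positive constants that depend only on $l$ and may change from line to line.

**Lemma 4.** *Let $S_1,\dots,S_n$ be independent positive random variables with a common mean $\kappa$, independent of the $U_i$. Let $\mathcal T=\bigcap_i\mathcal B_{1/S_i}(U_i/S_i)$.*

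*(a) $E[\operatorname{Var}(\mathcal T)]\ge c_l/(n\kappa)^2$.*

*(b) If $\kappa\ge a>0$ and all $E[S_i^2]\le1$, then $P(\operatorname{diam}\mathcal T>x)\le Ce^{-cnx}$ for $0<x\le1$, where $c,C>0$ depend only on $l$ and $a$.*

*Proof.* Let $d_i=(1-|U_i|)/S_i$ be the distance from the origin to the $i$th sphere.

(a) We have $P(d_i<x)\le l\kappa x$. So with probability at least $\frac12$, the region $\mathcal T$ contains the ball of radius $1/(2ln\kappa)$ around the origin. A set of volume $v(x)$ has variance at least that of the ball of radius $x$, which is $lx^2/(l+2)$.

(b) The $i$th ball lies in the half space $\{y:\omega_i\cdot y\le d_i\}$, where $\omega_i=-U_i/|U_i|$. Cover the unit sphere by finitely many caps of angular diameter $\pi/3$.

The Paley-Zygmund inequality gives $P(S_i\ge a/2)\ge a^2/4$. Hence, with probability at least $cx$, the direction $\omega_i$ lies in a given cap and $d_i\le x/4$. If every cap receives such an index, then every $y\in\mathcal T$ satisfies $|y|/2\le x/4$, so $\operatorname{diam}\mathcal T\le x$. A union bound over the caps completes the proof. ∎

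In the noise free case $\operatorname{diam}\mathcal T_n\le2$, so Lemma 4 gives

$$c_l/n^2\le D_n\le C_l/n^2 .\tag{12}$$

For $l\ge2$, define the *sharpness* of a profile by

$$\kappa=E[S_i]=\frac{l-1}{R^{l-1}}\int_0^\infty\big(p(x)-p_\infty\big)x^{l-2}\,dx .$$

By (4), $E[S_i^2]\le1$. Therefore

$$0<\kappa\le1,\qquad E\big[(S_i-\kappa)^2\big]\le1-\kappa^2 ,\tag{13}$$

and $\kappa=1$ only for the noise free profile.

**Theorem 3.** *For each $l\ge2$ there is a constant $n_0=n_0(l)$ such that, for every profile, every $n\ge1$ and every estimator in the censored scheme,*

$$\sup_\theta E_\theta\big[|\hat\theta-\theta|^2\mid n\big]\ \ge\ D_n\Big[1+(1-\kappa^2)\Big(1-\frac{n_0}n\Big)\Big].$$

*In particular, for $n\ge n_0$ the MSE $D_n$ of the noise free center of mass estimator is the minimum of the left side over all profiles and all estimators. For $n>n_0$ only the noise free profile attains this minimum.*

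*Proof.* By Lemma 2 it suffices to bound $E[\operatorname{Var}(\mathcal T)]$. By Lemma 4(a) and (12), there is an $a=a(l)\in(0,1)$ such that $E[\operatorname{Var}(\mathcal T)]\ge2D_n$ whenever $\kappa<a$. That is stronger than the claim, so assume $a\le\kappa\le1$.

We first show that, for every prior in Lemma 3, there is a number $\beta$ with

$$e(s)\ge e(\kappa)+\beta(s-\kappa)-C_l\min(\delta,1)^4(s-\kappa)^2\quad\text{for all }s>0 .\tag{14}$$

If $\delta\le1$, this follows from $e''\ge-C_l\delta^4$. If $\delta>1$, Lemma 3 gives $e''\ge-C_l$ on $[a/2,\infty)$, so (14) holds on that interval. There we also have $0\le e(s)\le s^{-2}\le4/a^2$. Evaluating (14) at $s=\kappa\pm a/2$ then shows that $|\beta|\le C_l$. For $0<s<a/2$ we have $e(s)\ge0$ and $|s-\kappa|\ge a/2$, so (14) extends to these $s$ after enlarging $C_l$.

Now let $n\ge2$, and replace the variables $S_i$ by the constant $\kappa$, one at a time. At each step, condition on the region $\mathcal T'$ of the other $n-1$ reports, up to translation. The conditional mean of $\operatorname{Var}(\mathcal T)$ is $E[e(S_i)]$ before the replacement and $e(\kappa)$ after it, where $e$ belongs to the uniform prior on $\mathcal T'$.

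The variable $S_i$ is independent of $\mathcal T'$, so the linear term of (14) has mean zero. By (13), the replacement increases $E[\operatorname{Var}(\mathcal T)]$ by at most

$$C_l(1-\kappa^2)\,E\big[\min(\operatorname{diam}\mathcal T',1)^4\big]\le C_l(1-\kappa^2)/n^4 .$$

The last inequality follows from Lemma 4(b), whose hypotheses hold at every stage.

After $n$ steps all radii equal $1/\kappa$, and by scaling the expected variance is $D_n/\kappa^2$. Thus

$$E[\operatorname{Var}(\mathcal T)]\ \ge\ \frac{D_n}{\kappa^2}-\frac{C_l(1-\kappa^2)}{n^3}.$$

For $n=1$ the same inequality holds by convexity of $s^{-2}$. Finally, $\kappa^{-2}\ge1+(1-\kappa^2)$, and $n^{-3}\le C_lD_n/n$ by (12). This proves the theorem. ∎

**Remark 4.** One may instead condition only on $n\ge1$, as in [1]. Lemma 2 holds with the same proof, and the bound on $E[\operatorname{Var}(\mathcal T)]$ can be averaged over the Poisson law of $n$. By (12), $E[D_n(1-n_0/n)\mid n\ge1]$ is positive once $\rho v(R)$ exceeds a constant depending only on $l$. Above that density, the unconditional MSE of the noise free center of mass, given at least one report, is again the exact minimum over all profiles and estimators.

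## V. Conclusion

We compared networks of binary detectors that have monotone profiles and the same mean number of target-induced detections. For a single target well inside the deployment region, the noise free network maximizes both the probability of a successful search and the mutual information, for every prior and in both schemes. In the censored scheme without edge effects, the center of mass of the noise free possible target region minimizes the worst case MSE over all estimators and all profiles. This holds for every $n$ when $l=1$, and for $n\ge n_0(l)$ when $l\ge2$.

We have not computed $n_0(l)$, and the constants in our proof are large. For smaller $n$, Theorem 2 still applies, and Lemma 4(a) with (12) gives the MSE benchmark up to a factor depending only on $l$. Whether that factor can be removed, and whether Theorem 3 holds without censoring, remain open.
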